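\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\usepackage[letterpaper,margin=1in]{geometry}
\parskip\smallskipamount

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Tr}{\operatorname{Tr}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\title[Average singular values of products of Gaussian matrices]{On the reversal of monotonicity for average singular values of products of square complex Gaussian matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that the normalized expected average singular value of a product of $M$ independent square complex Gaussian matrices strictly decreases with the dimension for $M=2,3$ and strictly increases for every $M\geq4$. Thus the monotonicity conjectured for one matrix by Bandeira, Kennedy and Singer, and proved by Hutn\'{\i}k, extends to three factors and no further. More generally, for every $M\geq2$ and every real $k>0$, we decide whether the normalized $k$-th moment of the squared singular values is decreasing, increasing or neither. The case $M=1$ is due to Baslingker and Dan and to Hutn\'{\i}k. In contrast with that case, for each $M\geq2$ there is an interval of exponents on which the moments are not monotone.
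\end{abstract}

\maketitle

\section{Introduction and main result}

Let $X_1,\dots,X_M$ be independent $n\times n$ matrices whose entries are independent standard complex Gaussians, and let $Y=X_M\cdots X_1$. Write $\sigma_1(Y)\geq\dots\geq\sigma_n(Y)$ for the singular values of $Y$. After each factor is divided by $\sqrt n$, the expected average singular value of the product is
\begin{align*}
C_M(n)=\frac{1}{n^{1+M/2}}\,\E\left[\sum_{i=1}^n\sigma_i(Y)\right],\qquad n\in\N.
\end{align*}
In their work on the little Grothendieck problem, Bandeira, Kennedy and Singer \cite[Conjecture 8]{BKS16} predicted that $C_1(n)$ decreases with $n$. Hutn\'{\i}k \cite{H26} proved this. Baslingker and Dan \cite{BD26} found a short proof based on a three-term recurrence in $n$ from \cite{CMOS19}, and Abreu and Patil \cite{AP26} obtained asymptotically sharp bounds on the decrement.

The same question can be asked for every moment. For real $k>0$, put
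\begin{align*}
Q_{k,M}(n)=\E\left[\Tr (Y^*Y)^k\right],\qquad C_{k,M}(n)=\frac{Q_{k,M}(n)}{n^{1+Mk}},
\end{align*}
so that $C_M(n)=C_{\frac12,M}(n)$. By \cite[Theorem 1.1]{BD26} and \cite[Theorem 3.1]{H26N}, the sequence $C_{k,1}(n)$ is always monotone. It decreases if $k<1$ or $k>2$, increases if $1<k<2$, and is constant if $k=1,2$.

We determine how far this behaviour persists as factors are added. For products, exact formulas in finite dimension were found by Akemann, Kieburg and Wei \cite{AKW13} and by Akemann, Ipsen and Kieburg \cite{AIK13}. The limiting law of the rescaled squared singular values is the Fuss--Catalan distribution (see \cite{PZ11}), and Dartois and Forrester \cite{DF20} computed the first finite-size correction for $M=2$. When $k$ is an integer, the genus expansion (see \cite{DP21}) expresses $C_{k,M}(n)$ as a polynomial in $n^{-2}$ with non-negative coefficients, so the sequence is non-increasing. We know of no earlier monotonicity result for $M\geq2$ and non-integer $k$.

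Our proof starts from the strategy of \cite{BD26}, which turns a formula for the second difference of $Q_{k,1}(n)$ into a first-order recursion for the increments of $C_{k,1}(n)$. We use that recursion in summed form, as in \cite[Proposition 2.1]{H26N} (see also \cite[(4.1)]{AP26}). For products, we replace the three-term recurrence by an identity that expresses the second difference as a weighted sum of values of an elementary function. The normalization $n^{1+Mk}$ corresponds to another function in the same family, and we compare the two through their third derivatives.

\begin{theorem}\label{thm:main}
Let $M\geq2$ be an integer. The equation
\begin{align*}
(1+k)^{M+1}+1-k=2^{Mk+1}
\end{align*}
has exactly one solution $k_M$ in $(0,1)$, and $1/M<k_M<2/M$. For fixed $k>0$, the following hold.
\begin{enumerate}
\item If $k\in(0,k_M)\cup(1,\infty)$, then $C_{k,M}(n)$ is strictly decreasing in $n$. If $k=k_M$, then $C_{k,M}(1)=C_{k,M}(2)$ and the sequence is strictly decreasing for $n\geq2$.
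\item If $k\in(k_M,2/M)$, then $C_{k,M}(n)$ is not monotone. We have $C_{k,M}(2)>C_{k,M}(1)$, but $C_{k,M}(n+1)<C_{k,M}(n)$ for all sufficiently large $n$.
\item If $k\in[2/M,1)$, then $C_{k,M}(n)$ is strictly increasing in $n$.
\item If $k=1$, then $C_{k,M}(n)=1$ for all $n$.
\end{enumerate}
In particular, $C_M(n)$ is strictly decreasing for $M=2,3$ and strictly increasing for every $M\geq4$.
\end{theorem}

Numerically, $k_2\approx0.94$, $k_3\approx0.61$ and $k_4\approx0.45$. The range in (3) is empty for $M=2$. The scalar value $C_M(1)=(\sqrt\pi/2)^M$ is the best dimension-free upper bound on $C_M(n)$ for $M\leq3$, and the best dimension-free lower bound for $M\geq4$. For $M\geq3$, part (3) and continuity in $k$ show that the initial increase in (2) lasts arbitrarily long as $k\uparrow2/M$. We do not determine whether the sequence in (2) changes direction only once.

\begin{proof}
Write $(s)_j=s(s+1)\cdots(s+j-1)$ and set
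\begin{align*}
t=Mk,\qquad a_j=\frac{(1+k)_j}{j!},\qquad w_j=\frac{(1-k)_j}{j!},\qquad A_j=a_j^{M+1}.
\end{align*}
Thus $\sum_j a_jz^j=(1-z)^{-k-1}$ and $\sum_jw_jz^j=(1-z)^{k-1}$. All the $w_j$ are positive when $k<1$.

Our only input from random matrix theory is the moment formula \cite[(55)--(56)]{AIK13}, which we state for rectangular factors for later use. Let $\alpha_0=0$, let $\alpha_1,\dots,\alpha_M$ be non-negative integers, and let $X_l$ have size $(n+\alpha_l)\times(n+\alpha_{l-1})$. Then, for every real $k>0$,
\begin{align}\label{eq:AIK}
\E\left[\Tr(Y^*Y)^k\right]=\sum_{j=0}^{n-1}a_jw_{n-1-j}\prod_{l=1}^M\frac{\Gamma(j+\alpha_l+k+1)}{(j+\alpha_l)!}.
\end{align}
For square factors this reads $Q_{k,M}(n)=\Gamma(1+k)^Mq_n$, where
\begin{align*}
q_n=\sum_{j=0}^{n-1}A_jw_{n-1-j},\qquad q_0=0.
\end{align*}
In particular $q_n>0$ for $n\geq1$. For $k=1$ we get $q_n=A_{n-1}=n^{M+1}$, which is (4). From now on $k\neq1$.

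\medskip
\noindent\emph{Step 1: A formula for the increments.}
Keeping $t$ fixed, define for $\kappa>0$ and $x\geq0$
\begin{align*}
V_\kappa(x)=(x+1)(x+1+\kappa)\left[\left(1+\frac{\kappa}{x+1}\right)^{t/\kappa}-1\right]+x(x+\kappa)\left[\left(\frac{x}{x+\kappa}\right)^{t/\kappa}-1\right].
\end{align*}
We claim that
\begin{align}\label{eq:second}
n^2(q_{n+1}-2q_n+q_{n-1})=\sum_{j=0}^{n-1}V_k(j)A_jw_{n-1-j},\qquad n\geq1.
\end{align}
(For one factor, $V_k$ is the constant $k(k+1)$, and this is the square case of the recurrence in \cite{CMOS19}.)

Let $A(z)=\sum_jA_jz^j$ and $\theta=z\frac{d}{dz}$. Since $\sum_{n\geq0}q_{n+1}z^n=(1-z)^{k-1}A(z)$, the left side of \eqref{eq:second} is the coefficient of $z^n$ in $\theta^2[(1-z)^{k+1}A]$. This series equals $(1-z)^{k-1}$ times
\begin{align*}
(1-z)^2\theta^2A-2(k+1)z(1-z)\theta A+\left((k+1)^2z^2-(k+1)z\right)A.
\end{align*}
The last expression has no constant term. With $A_{-1}=0$, its coefficient of $z^{j+1}$ is
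\begin{align*}
(j+1)^2A_{j+1}-\big((j+1)(j+1+k)+j(j+k)\big)A_j+(j+k)^2A_{j-1}.
\end{align*}
As $A_{j+1}/A_j=(1+\frac{k}{j+1})^{M+1}$, this is $V_k(j)A_j$, and \eqref{eq:second} follows.

The sequence $p_n=n^{1+t}$ satisfies
\begin{align*}
n^2(p_{n+1}-2p_n+p_{n-1})=V_1(n-1)\,p_n
\end{align*}
by the definition of $V_1$. Hence $W_n=q_{n+1}p_n-q_np_{n+1}$ satisfies $W_0=0$ and $W_n-W_{n-1}=n^{t-1}S_n$, where
\begin{align}\label{eq:S}
S_n=\sum_{j=0}^{n-1}\big(V_k(j)-V_1(n-1)\big)A_jw_{n-1-j}.
\end{align}
Summing, we obtain
\begin{align}\label{eq:increment}
C_{k,M}(n+1)-C_{k,M}(n)=\frac{\Gamma(1+k)^M}{(n(n+1))^{1+t}}\sum_{i=1}^ni^{t-1}S_i.
\end{align}

\medskip
\noindent\emph{Step 2: An integral representation of $V_\kappa$.}
Put $s=t/\kappa$. Up to a quadratic polynomial in $x$, the function $V_\kappa(x)$ equals
\begin{align*}
(x+1)^2\left(1+\frac{\kappa}{x+1}\right)^{s+1}+(x+\kappa)^2\left(1-\frac{\kappa}{x+\kappa}\right)^{s+1}.
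\end{align*}
The identity $\frac{d^3}{dv^3}[v^2F(1/v)]=-v^{-4}F'''(1/v)$ therefore gives $V_\kappa'''=-t(t^2-\kappa^2)g_\kappa$ on $(0,\infty)$, where
\begin{align*}
g_\kappa(x)=\frac{(x+1+\kappa)^{s-2}}{(x+1)^{s+2}}-\frac{x^{s-2}}{(x+\kappa)^{s+2}}.
\end{align*}
For large $x$, the binomial series gives
\begin{align}\label{eq:binomial}
V_\kappa(x)=t(t+1)+\sum_{r\geq1}\binom{s+1}{r+2}\kappa^{r+2}\left(\frac{1}{(x+1)^r}+\frac{(-1)^r}{(x+\kappa)^r}\right).
\end{align}
When $\kappa=k$ we have $s=M$, so the sum stops at $r=M-1$ and \eqref{eq:binomial} holds for all $x\geq0$. For every $\kappa$, it shows that $V_\kappa(x)\to t(t+1)$, $V_\kappa'(x)=O(x^{-2})$ and $V_\kappa''(x)=O(x^{-3})$ as $x\to\infty$. Integration by parts now yields
\begin{align}\label{eq:integral}
V_\kappa(x)=t(t+1)+\frac{t(t^2-\kappa^2)}{2}\int_x^\infty(v-x)^2g_\kappa(v)\,dv,\qquad x\geq0.
\end{align}
The case $x=0$ follows by dominated convergence, because $v^2g_\kappa(v)$ is bounded near $0$.

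The function
\begin{align}\label{eq:g1}
g_1(x)=\frac{(x+2)^{t-2}-x^{t-2}}{(x+1)^{t+2}}
\end{align}
has the sign of $t-2$. So \eqref{eq:integral} shows that
\begin{align}\label{eq:V1}
\begin{cases}
V_1\geq t(t+1), & 0<t\leq1,\\
V_1\text{ is increasing}, & 1<t<2,\\
V_1\text{ is non-increasing}, & t\geq2.
\end{cases}
\end{align}
To compare $g_k$ with $g_1$, we use the factorization
\begin{align}
g_\kappa(x)&=\frac{1}{(x+1)^4}\left(1+\frac{\kappa}{x+1}\right)^{t/\kappa-2}\left(1-e^{\mu_\kappa(x)}\right),\label{eq:factor}\\
\mu_\kappa(x)&=\left(\frac t\kappa+2\right)\log\frac{x+1}{x+\kappa}-\left(\frac t\kappa-2\right)\log\frac{x+1+\kappa}{x}.\nonumber
\end{align}

\medskip
\noindent\emph{Step 3: The comparison for $t\geq2$, and proof of} (3).
We show that if $t\geq2$, then for all $x\geq0$,
\begin{align}\label{eq:large t}
V_k(x)-V_1(x)\quad
\begin{cases}
>0, & k<1,\\
<0, & k>1.
\end{cases}
\end{align}
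Fix $x>0$ and rewrite $\mu_\kappa$ as
\begin{align*}
\mu_\kappa(x)=2\log\frac{(x+1)(x+1+\kappa)}{x(x+\kappa)}-t\int_0^1\left(\frac1{x+\kappa v}+\frac1{x+1+\kappa v}\right)dv.
\end{align*}
Since $t\geq2$,
\begin{align*}
\partial_\kappa\mu_\kappa(x)&=t\int_0^1\left(\frac v{(x+\kappa v)^2}+\frac v{(x+1+\kappa v)^2}\right)dv-\frac{2}{(x+\kappa)(x+1+\kappa)}\\
&\geq\left(\frac1{x+\kappa}-\frac1{x+1+\kappa}\right)^2>0.
\end{align*}
Thus $G(\kappa)=1-e^{\mu_\kappa(x)}$ is strictly decreasing, and $G(1)\geq0$ by \eqref{eq:g1}. The function
\begin{align*}
F(\kappa)=(t^2-\kappa^2)\left(1+\frac{\kappa}{x+1}\right)^{t/\kappa-2}
\end{align*}
is positive and decreasing on $(0,t)$, because $\log(1+v)/v$ is decreasing. Both $k$ and $1$ lie in this interval. If $k<1$, then $F(k)G(k)>F(k)G(1)\geq F(1)G(1)$. If $k>1$, both inequalities are reversed. Inserting this in \eqref{eq:factor} and \eqref{eq:integral} proves \eqref{eq:large t}.

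Now let $2/M\leq k<1$. By \eqref{eq:large t} and \eqref{eq:V1}, we have $V_k(j)>V_1(j)\geq V_1(n-1)$ for $0\leq j\leq n-1$. Every term of \eqref{eq:S} is positive, so \eqref{eq:increment} gives (3).

\medskip
\noindent\emph{Step 4: The comparison for $t<2$.}
Here $k<1$, since $M\geq2$. Define
\begin{align*}
D(x)=\begin{cases}V_k(x)-t(t+1), & t\leq1,\\ V_k(x)-V_1(x), & 1<t<2.\end{cases}
\end{align*}
By \eqref{eq:V1} and the positivity of the weights,
\begin{align}\label{eq:S bound}
S_n\leq\sum_{j=0}^{n-1}D(j)A_jw_{n-1-j}.
\end{align}
We prove two properties of $D$.
\begin{enumerate}
\item[(a)] If $D(0)\leq0$, then $D(x)<0$ for all $x>0$.
\item[(b)] As $x\to\infty$, the function $x^2D(x)$ converges to a negative constant.
\end{enumerate}
Let $c=\max\{0,(t^2-1)/(t^2-k^2)\}\in[0,1)$ and $H=g_k-cg_1$. Then \eqref{eq:integral} gives
\begin{align}\label{eq:D}
D(x)=\frac{t(t^2-k^2)}2\int_x^\infty(v-x)^2H(v)\,dv.
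\end{align}
The main point is that $H$ changes sign at most once.

Use the variable $u=1/(x+1)\in(0,1)$, and write $\mu$ and $\nu$ for $\mu_k$ and $\mu_1$ as functions of $u$. Explicitly,
\begin{align*}
\mu=-(M+2)\log(1-(1-k)u)-(M-2)\log\frac{1+ku}{1-u},\qquad \nu=(2-t)\log\frac{1+u}{1-u}.
\end{align*}
Both vanish at $u=0$, and $\nu,\nu'>0$ on $(0,1)$. By \eqref{eq:factor},
\begin{align*}
R(u):=\frac{g_k(x)}{g_1(x)}=\gamma(u)\,\frac{e^\mu-1}{e^\nu-1},\qquad\text{where }\gamma(u)=(1+ku)^{M-2}(1+u)^{2-t}.
\end{align*}
Differentiating, and using $(1+ku)(1-u)=1-(1-k)u-ku^2$, we find
\begin{align*}
\frac{\mu'}{\nu'}=\frac{1+u}{1+ku}\left(1-\frac{\beta u^2}{1-(1-k)u}\right),\qquad\beta=\frac{(M+2)k(1-k)}{2(2-t)}>0.
\end{align*}
Hence $\nu'-\mu'=u\chi\nu'$, where
\begin{align*}
\chi(u)=-\frac{1-k}{1+ku}+\frac{1+u}{1+ku}\cdot\frac{\beta u}{1-(1-k)u}.
\end{align*}
As $0<k<1$, the function $\chi$ is increasing and $\chi(0)<0$. Put
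\begin{align}\label{eq:rho}
\rho(u):=\frac{\nu-\mu}{u\nu}=\frac{\int_0^u\chi(v)\,v\nu'(v)\,dv}{\int_0^uv\nu'(v)\,dv}\cdot\frac{\int_0^uv\nu'(v)\,dv}{u\nu(u)}.
\end{align}
The first factor is a weighted average of $\chi$ over $[0,u]$, so it is increasing, and it is negative for small $u$. The second factor equals
\begin{align*}
\sum_{i\geq0}\frac{u^{2i}}{2i+2}\Big/\sum_{i\geq0}\frac{u^{2i}}{2i+1}.
\end{align*}
A quotient of power series with positive coefficients is increasing if the ratios of corresponding coefficients are increasing \cite{BK55}. Here those ratios are $\frac{2i+1}{2i+2}$, so the second factor is positive and increasing.

It follows from \eqref{eq:rho} that once $\rho$ is positive, it stays positive and increases. From then on, $\mu/\nu=1-u\rho$ decreases. Therefore $(0,1)$ splits, from left to right, into three intervals
\begin{align*}
I_1=\{\mu\geq\nu\},\qquad I_2=\{0<\mu<\nu\},\qquad I_3=\{\mu\leq0\},
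\end{align*}
where $I_1$ contains all small $u$ and the other two are allowed to be empty. We have $R\geq\gamma>1$ on $I_1$, and $R\leq0$ on $I_3$.

We next show that $u^{-1}\log R$ is non-increasing on $I_2$. This holds for $u^{-1}\log\gamma$, since $\log\gamma$ is concave and vanishes at $0$. So it suffices to show that $L/u$ is non-decreasing on $I_2$, where
\begin{align*}
L:=\log\frac{e^\nu-1}{e^\mu-1}=\int_\mu^\nu\frac{dv}{1-e^{-v}}\leq\frac{\nu-\mu}{1-e^{-\mu}}.
\end{align*}
The function $\varphi(v)=v/(1-e^{-v})$ is increasing, and $\rho'\geq0$ on $I_2$. Hence
\begin{align*}
L'=\varphi(\nu)\frac{\nu'}\nu-\varphi(\mu)\frac{\mu'}\mu
&\geq\varphi(\mu)\left(\frac{\nu'}\nu-\frac{\mu'}\mu\right)=\varphi(\mu)\frac{\rho+u\rho'}{1-u\rho}\\
&\geq\varphi(\mu)\frac{\rho}{1-u\rho}=\frac1u\cdot\frac{\nu-\mu}{1-e^{-\mu}}\geq\frac Lu,
\end{align*}
as required.

Consequently, if $u_1<u_2$ lie in $I_2$ and $R(u_1)\leq c<1$, then $R(u_2)\leq R(u_1)^{u_2/u_1}\leq c$. Together with the bounds on $I_1$ and $I_3$, this shows that $R>c$ for small $u$, and that the inequality $R\leq c$, once it holds, continues to hold as $u$ increases. Since $H=g_1(R-c)$ and $g_1<0$, there is an $x_*\in[0,\infty)$ such that
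\begin{align*}
H\geq0\ \text{ on }(0,x_*),\qquad H<0\ \text{ on }(x_*,\infty).
\end{align*}

If $x\geq x_*$, then $D(x)<0$ by \eqref{eq:D}. If $0<x<x_*$, the function $h(v)=(\max\{0,1-x/v\})^2$ is non-decreasing, and strictly increasing for $v>x$. Therefore
\begin{align*}
\int_x^\infty(v-x)^2H(v)\,dv=\int_0^\infty h(v)v^2H(v)\,dv<h(x_*)\int_0^\infty v^2H(v)\,dv.
\end{align*}
That is, $D(x)<h(x_*)D(0)$, which proves (a).

For (b), note that $R(u)\to1$ as $u\to0$. By \eqref{eq:g1}, we get $H(v)\sim-2(1-c)(2-t)v^{-5}$ as $v\to\infty$. Now use \eqref{eq:D} and $\int_x^\infty(v-x)^2v^{-5}\,dv=1/(12x^2)$.

\medskip
\noindent\emph{Step 5: The range $0<k<2/M$.}
First let $k\leq1/M$, so that $t\leq1$. For $3\leq r\leq M+1$,
\begin{align*}
\binom{M+1}rk^r=\frac{(t+k)t(t-k)\cdots(t-(r-2)k)}{r!}\leq\frac{t(t^2-k^2)}{r!}.
\end{align*}
Since $V_k(0)=(1+k)^{M+1}-1-k$ and $\sum_{r\geq3}1/r!<1/4$, we get
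\begin{align*}
D(0)\leq\frac{t(t+k)}2+\frac{t(t^2-k^2)}4-t^2=\frac{t(t-k)(t+k-2)}4<0.
\end{align*}
By (a) and \eqref{eq:S bound}, all the $S_n$ are negative. So $C_{k,M}(n)$ is strictly decreasing.

We can now locate $k_M$. As a function of $k$, with $M$ fixed, $S_1=V_k(0)-V_1(0)$ is
\begin{align*}
f(k)=(1+k)^{M+1}+1-k-2^{Mk+1}.
\end{align*}
Its second derivative is
\begin{align*}
f''(k)=M(M+1)(1+k)^{M-1}-2M^2(\log2)^2\,2^{Mk}.
\end{align*}
The logarithm of the ratio of these two terms is concave in $k$. It is positive at $k=0$, because $2(\log2)^2<1$. Hence $f''$ has at most one positive zero, and $f$ has at most three zeros in $[0,\infty)$. Two of them are $0$ and $1$.

We have just seen that $f<0$ on $(0,1/M]$. If $M\geq3$, then $f(2/M)>0$ by Step 3. If $M=2$, then $f'(1)=11-16\log2<0$, so $f>0$ immediately to the left of $1$. In both cases $f$ has exactly one zero $k_M$ in $(0,1)$. It lies in $(1/M,2/M)$, and $f$ is negative on $(0,k_M)$ and positive on $(k_M,1)$.

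Let $1/M<k\leq k_M$. Then $S_1=D(0)=f(k)\leq0$, with equality only for $k=k_M$. By (a) and \eqref{eq:S bound}, we have $S_n<0$ for $n\geq2$. With \eqref{eq:increment}, this proves (1) for $k\leq k_M$.

Let $k_M<k<2/M$. Then $S_1>0$, so $C_{k,M}(2)>C_{k,M}(1)$. By Stirling's formula, $A_j$ and $w_j$ are asymptotic to positive multiples of $j^{t+k}$ and $j^{-k}$, respectively. By (b), only finitely many $D(j)$ are positive, and they contribute $O(n^{-k})$ to \eqref{eq:S bound}. For large $n$, the terms with $n/4\leq j\leq n/2$ contribute at most $-\delta n^{t-1}$, for some $\delta>0$. Since $t>1$, we get $S_n\to-\infty$. The sum in \eqref{eq:increment} is therefore negative for all large $n$, which proves (2).

\medskip
\noindent\emph{Step 6: The range $k>1$.}
Now $t>2$, but the weights $w_j$ are no longer all positive. Put $N=n-1$ and write
\begin{align*}
S_n=\big(V_k(N)-V_1(N)\big)q_n+T_n,\qquad T_n=\sum_{j=0}^{N-1}\big(V_k(j)-V_k(N)\big)A_jw_{N-j}.
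\end{align*}
The first term is negative by \eqref{eq:large t}, so it suffices to show that $T_n\leq0$. As $T_1=0$, assume $N\geq1$.

Let $y_j=1/((j+1)(j+k))$. The numbers $1/(j+1)$ and $-1/(j+k)$ have sum $(k-1)y_j$ and product $-y_j$. Their power sums $P_r$ thus satisfy
\begin{align*}
P_0=2,\qquad P_1=(k-1)y_j,\qquad P_r=(k-1)y_jP_{r-1}+y_jP_{r-2}.
\end{align*}
By \eqref{eq:binomial}, it follows that $V_k(j)$ is a polynomial in $y_j$ of degree at most $M-1$ with non-negative coefficients. Also $y_j-y_N=(N-j)(N+j+1+k)y_jy_N$. Hence there are constants $d_l\geq0$, independent of $j$, such that
\begin{align*}
\big(V_k(j)-V_k(N)\big)A_j=(N-j)\sum_{l=1}^{M-1}d_lB_l(j),\qquad B_l(j)=(N+j+1+k)\,y_j^l\,A_j.
\end{align*}
Since $\sum_{i\geq1}iw_iz^{i-1}=(1-k)(1-z)^{k-2}$, the number $T_n$ is the coefficient of $z^{N-1}$ in
\begin{align*}
(1-k)\sum_{l=1}^{M-1}d_l\,(1-z)^{k-2}\sum_{j\geq0}B_l(j)z^j.
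\end{align*}
Let $m=\lfloor k\rfloor-1\geq0$, so that $k-2<m\leq k-1$. The series $(1-z)^{k-2-m}$ has non-negative coefficients. It remains to show the same for $(1-z)^m\sum_{j\geq0}B_l(j)z^j$.

Write $\nabla b(j)=b(j)-b(j-1)$. Let $\mathcal K$ be the cone of sequences $b$ on $\Z$ with $\nabla^ib\geq0$ for $0\leq i\leq m$. It is closed under shifts. It is also closed under products, by the Leibniz rule
\begin{align*}
\nabla^i(b\tilde b)(j)=\sum_{r=0}^i\binom ir(\nabla^rb)(j)\,(\nabla^{i-r}\tilde b)(j-r).
\end{align*}
Let $b_s(j)=(s)_j/j!$ for $j\geq0$, and $b_s(j)=0$ for $j<0$. Then $\nabla b_s=b_{s-1}$, so $b_s\in\mathcal K$ whenever $s\geq m$. In particular $b_{k-1},b_k,b_{k+1}\in\mathcal K$. For $j\geq0$,
\begin{align*}
a_j=b_{k+1}(j),\qquad (j+1)a_jy_j=\frac{b_k(j)}k,\qquad a_jy_j=\frac{b_{k-1}(j+1)}{k(k-1)},
\end{align*}
and therefore
\begin{align*}
B_l(j)=b_{k+1}(j)^{M+1-l}\left(\frac{b_{k-1}(j+1)}{k(k-1)}\right)^{l-1}\left((N+k)\frac{b_{k-1}(j+1)}{k(k-1)}+\frac{b_k(j)}k\right).
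\end{align*}
As a sequence on $\Z$, the right side belongs to $\mathcal K$, and its first factor vanishes for $j<0$. Its $m$-th differences are thus the coefficients of $(1-z)^m\sum_{j\geq0}B_l(j)z^j$, and they are non-negative. Hence $T_n\leq0$, and (1) is proved.

Finally, take $k=\frac12$. We have $k_2>\frac12$ because $k_M>1/M$. For $M=3$ we have $f(\frac12)=\frac{89}{16}-4\sqrt2<0$, so $k_3>\frac12$. For $M\geq4$ we have $2/M\leq\frac12$. The last assertion of the theorem follows from (1) and (3).
\end{proof}

For one matrix, the average singular value also decreases when a fixed number of columns is added \cite{H26,BD26}. We end with the corresponding statement for products. Fix $\alpha=(\alpha_1,\dots,\alpha_M)$ with non-negative integer entries, let the factors have the sizes in \eqref{eq:AIK}, and put
\begin{align*}
C^{\alpha}_{k,M}(n)=\frac1{n^{1+Mk}}\,\E\left[\Tr(Y^*Y)^k\right].
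\end{align*}
With this normalization, the next result shows that the average singular value decreases for two or three factors of any such shape. It also shows that the reversal in Theorem \ref{thm:main} requires square factors.

\begin{proposition}
Let $M\geq2$ and $\alpha\neq0$. The sequence $C^\alpha_{k,M}(n)$ is strictly decreasing in each of the following cases.
\begin{enumerate}
\item $0<k\leq k_M$.
\item $k=\frac12$ and at least half of $\alpha_1,\dots,\alpha_M$ are positive. The latter condition holds whenever no factor is square.
\end{enumerate}
\end{proposition}

\begin{proof}
The symbols $t$, $a_j$, $w_j$, $A_j$ and $q_n$ keep their meaning from above. For (1), formula \eqref{eq:AIK} gives
\begin{align*}
\frac{C^\alpha_{k,M}(n)}{C_{k,M}(n)}=\sum_{j=0}^{n-1}r_j\pi_n(j),\qquad r_j=\prod_{l=1}^M\prod_{i=1}^{\alpha_l}\left(1+\frac k{j+i}\right),\qquad\pi_n(j)=\frac{A_jw_{n-1-j}}{q_n}.
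\end{align*}
Here $\pi_n$ is a probability vector and $r_j$ is strictly decreasing. Since $0<k<1$, the sequence $w_j$ is positive and strictly decreasing. The sequence $q_n=\sum_{i<n}w_iA_{n-1-i}$ is increasing, because $A_j$ is. Hence $\pi_{n+1}(j)<\pi_n(j)$ for $j<n$, and
\begin{align*}
\sum_{j=0}^{n-1}r_j\pi_n(j)-\sum_{j=0}^nr_j\pi_{n+1}(j)=\sum_{j=0}^{n-1}(r_j-r_n)\big(\pi_n(j)-\pi_{n+1}(j)\big)>0.
\end{align*}
So the ratio is strictly decreasing, while $C_{k,M}(n)$ is positive and non-increasing by Theorem \ref{thm:main}. This proves (1).

For (2), we have $k=\frac12$ and $t=M/2\geq1$. Write \eqref{eq:AIK} as
\begin{align*}
C^\alpha_{k,M}(n)=\sum_{j=0}^{n-1}\omega_n(j)\left(\frac{\phi_j}n\right)^t,\qquad\omega_n(j)=\frac{a_jw_{n-1-j}}n,\qquad\phi_j^t=\prod_{l=1}^M\frac{\Gamma(j+\alpha_l+\frac32)}{(j+\alpha_l)!}.
\end{align*}
The assumption on $\alpha$ gives, for $j\geq1$,
\begin{align}\label{eq:phi}
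\frac{\phi_j}{\phi_{j-1}}=\prod_{l=1}^M\left(1+\frac1{2(j+\alpha_l)}\right)^{2/M}\leq\left(1+\frac1{2j}\right)\left(1+\frac1{2j+2}\right)<\frac{j+1}j.
\end{align}
From $(n-j)w_{n-j}=(n-j-k)w_{n-1-j}$ and $(j+1)a_{j+1}=(j+1+k)a_j$, we get the usual consistency relation for beta-binomial weights,
\begin{align*}
\omega_n(j)=\frac{n-j}n\,\omega_{n+1}(j)+\frac{j+1}n\,\omega_{n+1}(j+1).
\end{align*}
Set $\phi_{-1}=0$. This relation and the convexity of $v\mapsto v^t$ give
\begin{align*}
C^\alpha_{k,M}(n)&=\sum_{j=0}^n\omega_{n+1}(j)\left[\frac{n-j}n\left(\frac{\phi_j}n\right)^t+\frac jn\left(\frac{\phi_{j-1}}n\right)^t\right]\\
&\geq\sum_{j=0}^n\omega_{n+1}(j)\left(\frac{(n-j)\phi_j+j\phi_{j-1}}{n^2}\right)^t.
\end{align*}
By \eqref{eq:phi}, for $0\leq j\leq n$,
\begin{align*}
(n-j)\phi_j+j\phi_{j-1}\geq\left(n-\frac j{j+1}\right)\phi_j\geq\frac{n^2}{n+1}\,\phi_j,
\end{align*}
and the last inequality is strict for $j<n$. Thus $C^\alpha_{k,M}(n)>C^\alpha_{k,M}(n+1)$.

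If no factor is square, then $\alpha_1>0$ and no two consecutive $\alpha_l$ vanish. So at least half of them are positive.
\end{proof}

\end{document}
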